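\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\def\N{{\mathbb{N}}}
\def\Z{{\mathbb{Z}}}
\def\R{{\mathbb{R}}}
\def\F{{\mathbb{F}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Int}{Int}
\DeclareMathOperator{\Img}{Im}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title[Summable Lagrange multipliers]{Summable Lagrange multipliers for almost every stationary variational problem on bounded sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We maximize a discounted criterion over the bounded sequences of $\R^n$ with a given initial state, under $m<n$ equality constraints $g(x_t,x_{t+1})=0$. For almost all time-independent data of class $C^r$, $r\geq 2$, in the sense of prevalence, we prove that every global solution has a unique sequence of Lagrange multipliers in normal form, and that this sequence is summable. No condition of rank, invertibility, controllability, convexity or dominating discount is assumed. For local solutions the statement fails on a nonempty open set of data.
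\end{abstract}
\maketitle
Classification MSC 2020: 49K27, 90C46, 90C31.

\section{Introduction}
Let $A$ be an open subset of $\R^n$, $\sigma\in A$ and $\beta\in(0,1)$. Given $u:A\times A\to\R$ and $g:A\times A\to\R^m$, we study the problem
\[
(\mathcal V)
\left\{
\begin{array}{rl}
{\rm Maximize} & \sum_{t=0}^{+\infty}\beta^t u(x_t,x_{t+1})\\
{\rm subject\;to} & \underline x\in \Int\ell^\infty(\N,A),\ x_0=\sigma\\
{\rm and} & \forall t\in\N,\ g(x_t,x_{t+1})=0,
\end{array}
\right.
\]
where $\Int\ell^\infty(\N,A)$ is the set of the sequences which stay in a compact subset of $A$. The question is whether a solution $\hat{\underline x}$ satisfies, for some \emph{summable} sequence of linear forms $(p_t)_{t\in\N}$ and for all $t\geq1$, the equation
\begin{equation}\label{EL}
\beta^tD_1u(\hat x_t,\hat x_{t+1})+\beta^{t-1}D_2u(\hat x_{t-1},\hat x_t)
=p_tD_1g(\hat x_t,\hat x_{t+1})+p_{t-1}D_2g(\hat x_{t-1},\hat x_t).
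\end{equation}
This rule is in normal form, since the criterion has the coefficient $1$. Summability contains the transversality condition $p_t\to0$.

For holonomic constraints $g_t(x_t)=0$, Blot \cite{Bl} obtains such a rule from the Rank Theorem, under constant rank and uniformity assumptions. When the constraints link consecutive states, the results known to us need a hypothesis on the whole infinite horizon. Examples are a constraint qualification in $\ell^\infty$ \cite{De}, a contraction property of the linearized dynamics \cite{BH}, and a growth condition of dominating discount type \cite{AKV}. It has been known since Halkin \cite{Ha} that both normality and transversality can fail in infinite horizon. In finite dimension, on the other hand, Sard's theorem shows that almost every problem needs no qualification hypothesis \cite{SR}. Finer generic properties are known for control problems in finite horizon \cite{CJT,BMN}.

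We prove the corresponding statement for $(\mathcal V)$ in Theorem \ref{main}. \emph{Let $1\leq m<n$, and let $\sigma$ and $\beta$ be arbitrary. For almost every pair $(u,g)$ of class $C^r$, $r\geq2$, every global solution of $(\mathcal V)$ satisfies \eqref{EL} with a unique sequence $(p_t)$, and this sequence is summable.} The maps $D_1g$ and $D_2g$ may lose rank, and the solution may approach states from which no bounded continuation exists.

The finite-dimensional argument does not extend to this setting, since it applies to all local solutions. Indeed, for a nonempty open set of data, $(\mathcal V)$ has a local solution in $\ell^\infty$ which satisfies \eqref{EL} for no sequence $(p_t)$ (Example \ref{exlocal}). Our proof uses global optimality and stationarity. It perturbs both $u$ and $g$, and it does not address the existence of solutions.
\vskip1mm
\noindent
Firstly, in Section 3, we describe the multipliers of finite paths for generic data. Along a long path on which $D_1g$ and $D_2g$ are onto, the differential of the pair (criterion, constraint) has corank at most one. This fact replaces the constant rank assumption.
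\vskip1mm
\noindent
Secondly, in Section 4, we show that, near an optimal path whose only multiplier is abnormal, the equality constraints behave like an inequality: there is a side towards which they can be moved with profit.
\vskip1mm
\noindent
Thirdly, in Section 5, we prove that, on a set which the solution visits with bounded gaps, this side depends only on the current transition and not on the date. A single time-independent perturbation of $g$ is therefore profitable at all the nearly abnormal dates of these visits.
\vskip1mm
\noindent
Lastly, in Section 6, we deduce that without summable multipliers the optimal value would have an infinite derivative in the direction of this perturbation. On each line of data this happens only on a null set.

\section{Notation}
We fix $1\leq m<n$ and $2\leq r\leq\infty$, and we set $d:=n-m$. The space of the data $\Gamma=(u,g)$ is the Fr\'echet space $\mathcal D:=C^r(A\times A,\R\times\R^m)$, with uniform convergence of the derivatives on compact sets. Linear forms are written as rows.

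A subset of $\mathcal D$ is \emph{negligible} when it is covered by countably many Borel sets $\mathcal N$ with the following property. There is a finite-dimensional space $\mathcal P$ of compactly supported $C^\infty$ maps such that, for every $\Gamma\in\mathcal D$, the set $\{h\in\mathcal P:\Gamma+h\in\mathcal N\}$ is Lebesgue null in $\mathcal P$. The complement of a negligible set is prevalent in the sense of \cite{HSY}, and in particular dense. ``Almost every'' means outside a negligible set.
\vskip1mm
An \emph{edge} is a pair $e\in A\times A$ with $g(e)=0$. For $i=1,2$ we set $\kappa_i(e):=m-\operatorname{rank}D_ig(e)$. The edge is \emph{regular} if $\kappa_1(e)=\kappa_2(e)=0$, and \emph{critical} otherwise. A \emph{path} on an interval of integers is a family of states $x_t\in A$ such that all the pairs $e_t:=(x_t,x_{t+1})$ are edges. It is regular if all its edges are. Its restrictions to intervals $[a,b]$, $a<b$, are its \emph{windows}, and $b-a$ is their length.

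For $x=(x_a,\dots,x_b)$ we set
$$J(x):=\sum_{t=a}^{b-1}\beta^tu(e_t),\qquad G(x):=(g(e_t))_{a\leq t<b}.$$
The differentials $DJ$ and $DG$ are taken with respect to the interior states $x_{a+1},\dots,x_{b-1}$. A \emph{multiplier} of a path $x$ is a pair $(\lambda,p)$, with $p=(p_a,\dots,p_{b-1})$, such that $\lambda DJ(x)=p\,DG(x)$. With $\mu_t:=(\lambda\beta^t,-p_t)$, this means that there are rows $q_a,\dots,q_b$ such that
\begin{equation}\label{costate}
q_t=\mu_tD_1\Gamma(e_t),\qquad q_{t+1}=-\mu_tD_2\Gamma(e_t)\qquad(a\leq t<b).
\end{equation}
We call $\pi_t:=(\lambda\beta^t,q_t)\in\R^{n+1}$ the \emph{costate} at the date $t$. On a regular path, any one costate determines the whole multiplier. A translation of the dates only rescales $J$ and $\lambda$. The equations \eqref{costate} keep their form when time is reversed, $\beta$ being replaced by $1/\beta$.

A path on $[a,b]$ is \emph{simple} if $x_a,\dots,x_{b-1}$ are distinct. It is a \emph{cycle} if moreover $x_b=x_a$. The distinct states and the distinct edges of a finite path form a connected graph. We write $\nu$ and $k$ for their numbers, so that $\nu\leq k+1$.

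\begin{lemma}\label{walk}
If $k\leq\nu$, the path consists of a simple piece, then a piece which turns around a cycle, then a simple piece; some of these may be absent. If it does not make $n+2$ complete turns, it is a concatenation of at most $n+4$ simple pieces.
\end{lemma}
\begin{proof}
The graph has at most one circuit, orientation being ignored. If a state is repeated, this circuit is a cycle $C$. Every closed path of the graph is a union of cycles, so it uses only edges of $C$. The piece between the first and the last visit to $C$ can be closed up along $C$, hence it turns around $C$. The two other pieces repeat no state.
\end{proof}

\section{The rank along finite paths}
In this section we study the multipliers of finite paths for generic data. Since a path may use an edge many times, it is convenient to count conditions by means of transcendence degrees. Let $\F$ be the countable field generated by $\beta$ and the coordinates of $\sigma$. The \emph{jet} of $\Gamma$ at $e$ is $(\Gamma(e),D\Gamma(e))\in\R^N$, where $N:=(1+m)(1+2n)$.

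\begin{definition}
$\Gamma$ is \emph{generic} if, for every $k$ and any $k$ distinct points of $A\times A$, the coordinates of these points and of their jets generate a field of transcendence degree at least $Nk$ over $\F$.
\end{definition}

This is a form of multijet transversality. A similar transcendence condition appears in \cite{LG}, and the index $\delta$ below is modelled on Hrushovski's predimension \cite{Hr}.

\begin{lemma}\label{generic}
Almost every $\Gamma$ is generic.
\end{lemma}
\begin{proof}
If the condition fails, the $k$ points and their jets form a point of a real algebraic set $Y\subset(\R^{2n}\times\R^N)^k$ which is defined over $\F$ and has dimension less than $Nk$. There are countably many such sets. We fix one of them, and a compact set $C$ of $k$-tuples of distinct points, taken from a countable exhaustion. The set $\mathcal N$ of the $\Gamma$ for which some tuple of $C$, together with its jets, lies in $Y$ is closed.

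Let $\mathcal P$ consist of the polynomial maps of degree at most $2k$, multiplied by a cutoff function equal to $1$ near the points occurring in $C$. We fix $\Gamma$. Consider the map which sends a tuple near $C$ and an element $h\in\mathcal P$ to the tuple together with the jets of $\Gamma+h$. By Hermite interpolation it is a $C^1$ submersion. Now $Y$ is a finite union of submanifolds of codimension greater than $2nk$. Its preimage is thus a finite union of $C^1$ submanifolds of dimension less than $\dim\mathcal P$, and the projection of this preimage to $\mathcal P$ is null.
\end{proof}

\emph{From here to the end of Section 5, $\Gamma$ is generic.}

A \emph{register} is a pair $(K,E)$, where $K\subset\R$ is a finitely generated extension of $\F$, and $E$ is a finite set of edges whose coordinates and jets lie in $K$. A vector is \emph{known} if its coordinates lie in $K$. By genericity, the \emph{index} of a register satisfies
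$$\delta:=\operatorname{trdeg}_\F K-N|E|\geq0.$$
We build registers step by step from $(\F,\emptyset)$. Adjoining a number to $K$ raises $\delta$ by at most $1$. A $j$-dimensional subspace of $\R^l$ acquires a known basis, in echelon form, by the adjunction of $j(l-j)$ numbers.

\begin{lemma}\label{rules}
Let $e_t$ be an edge with known endpoints. Consider $j\geq0$ multipliers whose costates $\pi_t$ are known and whose rows $\mu_t$ are linearly independent.
\begin{enumerate}
\item[(i)] If $e_t\in E$ and $e_t$ is regular, the costates $\pi_{t+1}$ are known.
\item[(ii)] If $e_t\notin E$, we can add $e_t$ to the register so that the costates $\pi_{t+1}$ become known and $\delta$ decreases by at least $n+(j-1)d$. The following amounts can be added to this decrease, cumulatively:
\begin{enumerate}
\item[(a)] $1$ for each multiplier such that a coordinate of $p_t$ equals $1$;
\item[(b)] $jn$ if the costates $\pi_{t+1}$ were already known;
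\item[(c)] $2\kappa_1(e_t)+2\kappa_2(e_t)$ if $j=1$, $\pi_t\neq0$ and $\pi_{t+1}\neq0$.
\end{enumerate}
\end{enumerate}
The same assertions hold with $\pi_t$ and $\pi_{t+1}$ exchanged.
\end{lemma}
\begin{proof}
{\bf (i)} Each $p_t$ is the unique solution of a linear system with known coefficients.

{\bf (ii)} We adjoin the $jm$ coordinates of the rows $p_t$. The jet at $e_t$ satisfies the $m$ equations $g(e_t)=0$ and the $jn$ equations $\mu_tD_1\Gamma(e_t)=q_t$. These are independent affine equations with known coefficients. Adjoining the jet therefore raises the transcendence degree by at most $N-m-jn$. In all, $\delta$ changes by at most $jm-m-jn=-n-(j-1)d$.

In case (a) there is one number less to adjoin. In case (b), \eqref{costate} gives $jn$ further equations, which bear on $D_2\Gamma(e_t)$. In case (c), for $i=1,2$, we adjoin a basis of the left kernel of $D_ig(e_t)$, which costs $\kappa_i(m-\kappa_i)$. This gives $\kappa_in$ further equations on $D_i\Gamma(e_t)$. They are independent of the others: since the costates are nonzero, $\mu_t$ is not of the form $(0,p)$ with $p$ in this kernel. The net decrease is $\kappa_i(d+\kappa_i)\geq2\kappa_i$.
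\end{proof}

To \emph{follow} multipliers along a path means to adjoin its states and the initial costates, and then to apply Lemma \ref{rules} to the successive edges. For instance, take a nonzero multiplier of a regular path and scale it so that its initial costate costs $n$ numbers. Following it gives
\begin{equation}\label{count}
0\leq\delta\leq n\nu+n-nk.
\end{equation}

A multiplier on $[a,b]$ is a \emph{forward chain} if $\pi_a=0$ and $p_a\neq0$. It is a \emph{backward chain} if $\pi_b=0$ and $p_{b-1}\neq0$. In both cases $\lambda=0$.

\begin{lemma}\label{chain}
The following assertions hold.
\begin{enumerate}
\item[(i)] Along a forward chain the states are distinct and different from $\sigma$, all the $p_t$ are nonzero, and $\pi_t\neq0$ for $t>a$. The symmetric assertion holds for backward chains.
\item[(ii)] A multiplier on $[a,b]$ with $\pi_b=0$ is zero as soon as $\pi_a=0$ or $x_a=\sigma$.
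\end{enumerate}
\end{lemma}
\begin{proof}
{\bf (i)} Take a shortest counterexample. The path is simple and $\pi_t\neq0$ for $a<t<b$, so all the $p_t$ are nonzero. We scale the chain so that a coordinate of $p_a$ is $1$, and we follow it. Using (a) we get $\delta\leq n(k+1)-nk-1=n-1$. A repeated state, or a state equal to $\sigma$, saves $n$ numbers. The equality $\pi_b=0$ saves $n$ by (b). In each case $\delta<0$, which is impossible.

{\bf (ii)} Otherwise, cut after its last nonzero $p_t$, the multiplier is a backward chain which contradicts (i).
\end{proof}

\begin{lemma}\label{cycle}
Consider the path on $[0,(n+2)l]$ which makes $n+2$ turns around a cycle of length $l$. Assume that it has a multiplier with $\pi_l\neq0$. Then the cycle is regular and avoids $\sigma$, and the multiplier is unique up to a factor. Moreover a nonzero multiple of $\pi_l$ is known in a register of index $0$ whose edges are those of the cycle.
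\end{lemma}
\begin{proof}
We write $\pi\to\pi'$ if $\pi$ and $\pi'$ are the initial and final costates of a multiplier over one turn. Let $W_0:=\R^{n+1}$ and $W_{i+1}:=\{\pi:\exists\pi'\in W_i,\ \pi\to\pi'\}$. These subspaces decrease, so $W:=W_{n+1}$ equals $W_{n+2}$.

If $0\to\pi'\in W$, then $\pi'=0$. Otherwise, continuing for a second turn, we would get a forward chain with a repeated state. Hence $\pi\to T\pi$ defines a linear map $T:W\to W$. Likewise $T^2\pi=0$ implies $T\pi=0$, for otherwise a backward chain would repeat a state. So $T$ is invertible on $\Img T$. Every multiplier of our path satisfies $\pi_l=T\pi_0$, and thus $\Img T\neq\{0\}$.

Let $j:=\min(2,\dim\Img T)$. Let $P\subset\Img T$ be an invariant subspace of dimension $j$; it exists by the real Schur form. For $\pi\in P\setminus\{0\}$, a multiplier realizing $\pi\to T\pi$ has no zero costate, since otherwise we would have $0\to T\pi$. Hence the multipliers associated with a basis of $P$ have independent rows $\mu_t$ at each date.

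A basis of $P$ and the matrix of $T|_P$ together cost at most $jn$ numbers. Indeed, if the first coordinate vanishes on $P$, they cost $j(n-j)+j^2$. If it does not, they cost $j(n+1-j)+j^2-j$, because $T$ multiplies the first coordinate by $\beta^l$. We follow these $j$ multipliers over one turn and use (b) on the last edge:
$$0\leq\delta\leq nl+jn-l\bigl(n+(j-1)d\bigr)-jn=-(j-1)dl.$$
Thus $j=1$ and $\delta=0$. A critical edge, by (c), or a state equal to $\sigma$ would make $\delta$ negative. Finally $\pi_l$ lies on the line $\Img T$, and it determines the multiplier since the cycle is regular.
\end{proof}

We set $L:=3n(n+4)$.

\begin{proposition}\label{corank}
The multipliers of a regular path of length at least $L$ form a space of dimension at most one.
\end{proposition}
\begin{proof}
Suppose that there are two independent multipliers. The plane of their initial costates costs $2(n-1)$ numbers. We apply Lemma \ref{rules} along the path with $j=2$, and separately with $j=0$. We obtain
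$$0\leq n(\nu-k)+2n-2-dk,\qquad 0\leq n(\nu-k)+dk.$$
The first inequality gives $k<3n$, and their sum gives $k\leq\nu$. A simple piece has length at most $k$. By Lemma \ref{walk} the path makes $n+2$ turns around a cycle, which contradicts the uniqueness in Lemma \ref{cycle}.
\end{proof}

It remains to show that long regular windows do occur.

\begin{lemma}\label{few}
If a finite path has a multiplier with no zero costate, then $e_t$ is critical for at most $n(n+4)$ dates $t$.
\end{lemma}
\begin{proof}
We may assume that the first edge is critical. We claim that $k\leq\nu$. If not, we cut the path at the first date at which $k=\nu+1$. An edge which leaves a state visited for the first time is new. So the path now consists of a run of new edges ending at the first repeated state, then a run $I$ of edges already used (possibly empty), and then a second run of new edges.

We follow the multiplier, using (c) on the new edges. To cross $I$, note that the multipliers on $I$ with the given known initial costate form an affine space defined over $K$. Its direction consists of the multipliers with zero initial costate. By Lemma \ref{chain} these are supported in the longest final window of $I$ whose states are distinct. There each $p_t$ is determined by $\pi_t$ up to a space of dimension $\kappa_1(e_t)$. Hence crossing $I$ costs at most $\sum_e\kappa_1(e)$ numbers, the sum being over the distinct edges of the path. We obtain
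$$\delta\leq n\nu+n-nk+\sum_e\kappa_1(e)-2\sum_e\bigl(\kappa_1(e)+\kappa_2(e)\bigr)<0,$$
and the claim is proven.

Following the multiplier along a simple piece with $c$ critical edges gives $0\leq2n-2c$. By Lemma \ref{cycle}, a cycle travelled $n+2$ times is regular. We conclude by Lemma \ref{walk}.
\end{proof}

\begin{proposition}\label{long}
If every window of a path on $\N$ has a nonzero multiplier, then the path has arbitrarily long regular windows.
\end{proposition}
\begin{proof}
Suppose not. By Lemma \ref{few} there is $M$ such that every multiplier on a window of length at least $M$ has a zero costate. By Lemma \ref{chain}, chains then have length at most $M$.

Let $b-a\geq M$. We cut a nonzero multiplier on $[a,b]$ at a zero costate. This shows that $b$ is the right end of a forward chain, or $a$ is the left end of a backward chain. Hence either all large $b$ have the first property, or all $a$ have the second one. By symmetry we may assume that the first property holds for all $b$ in an interval $I$ of $(n+1)M$ dates.

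For $b\in I$, let $\alpha(b)$ be the least $a$ such that $[a,b]$ carries a forward chain. Then $\alpha$ is nondecreasing and $b-M\leq\alpha(b)<b$. Let $a_0<\dots<a_n$ be its first $n+1$ values, and let $b_i$ be the last $b\in I$ with $\alpha(b)=a_i$. Since $a_{i+1}=\alpha(b_i+1)\leq b_i$, the windows $[a_i,b_i]$ cover all the edges of $[a_0,b_n]$.

We choose a forward chain on each $[a_i,b_i]$, scaled so that a coordinate of $p_{a_i}$ is $1$. The chains present on an edge $e_t$ have independent rows $p_t$. Indeed, once they are extended by zero to the left, a nontrivial combination of them is a forward chain on some $[a_i,t+1]$, and Lemma \ref{chain} applies.

We follow these chains together from $a_0$. We stop at the first repeated state, or at $b_n$ if there is none. Each edge is new and carries at least one chain. By (a) we get $\delta\leq n(\nu-k)-s$, where $s\geq1$ is the number of chains which have started. In the first case $\nu=k$, and in the second one $s=n+1$. Both give $\delta<0$.
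\end{proof}

\section{Lagrange multipliers on tight paths}
In this section we study a weak form of optimality which is preserved by limits.

\begin{definition}
A path $y$ on $[a,b]$ is \emph{tight} if, for every $\eta>0$, there are pairs of endpoints arbitrarily close to $(y_a,y_b)$ such that every path $x$ on $[a,b]$ joining them satisfies $J(x)\leq J(y)+\eta$.
\end{definition}

A limit of paths which are optimal between their endpoints is tight. \emph{A tight path has a nonzero multiplier.} Otherwise $D(J,G)(y)$ would be onto. For a fixed small $\eta>0$, the implicit function theorem would then join all nearby endpoints by a path with $J=J(y)+2\eta$.

By Proposition \ref{corank}, a tight regular path $y$ of length at least $L$ thus has exactly one multiplier $(\lambda,p)$ of norm $1$, up to sign. We set $\lambda(y):=|\lambda|$, and we call $y$ a \emph{fold} if $\lambda(y)=0$. By compactness of the unit sphere, this multiplier depends continuously on $y$, up to sign.

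Let $y$ be a fold with multiplier $(0,p)$. Let $\Pi$ be a linear projection of the space of the interior states onto $Z:=\operatorname{Ker}D(J,G)(y)$. Let $h:A\times A\to\R^m$ be smooth; we also write $h(x):=(h(e_t))_t$. We consider the system
\begin{equation}\label{system}
G(x)-\epsilon h(x)=\varphi\,w,\qquad J(x)=J(z)+\eta,\qquad \Pi(x-z)=\xi.
\end{equation}
The parameters are a family of states $z$ close to $y$, a vector $w$ with $pw>0$, two real numbers $\eta$ and $\epsilon$, and $\xi\in Z$. The unknowns are $\varphi\in\R$ and the interior states of $x$. The endpoints of $x$ are those of $z$.

At $x=z=y$, with $\varphi,\eta,\xi,\epsilon$ equal to zero, the linearized system is
$$(\dot x,\dot\varphi)\mapsto(DG\,\dot x-\dot\varphi w,\ DJ\,\dot x,\ \Pi\dot x).$$
It is bijective, because $\Img D(J,G)(y)=\R\times\operatorname{Ker}p$. Let $w$ range over a compact segment $S$ on which $pw>0$. By the implicit function theorem, uniformly in $w\in S$, there is $\rho>0$ with the following property. When $\|z-y\|,|\eta|,\|\xi\|,|\epsilon|<\rho$, the system \eqref{system} has exactly one solution $(x,\varphi)$ in a fixed small neighborhood of $(y,0)$, and this solution is $C^1$ in the parameters. We write $\varphi=\varphi(z,w,\eta,\xi,\epsilon)$. We take the neighborhood so small that its paths are regular and that its states lie in a compact subset of $A$.

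\begin{lemma}\label{sign}
The following assertions hold.
\begin{enumerate}
\item[(i)] If $z$ is a tight path, then $\varphi(z,w,\eta,\xi,0)$ does not take both signs on the set where $w\in S$, $0<\eta<\rho$ and $\|\xi\|<\rho$.
\item[(ii)] For each $w$, the function $\varphi(y,w,\cdot,\cdot,0)$ vanishes identically on no nonempty open set.
\end{enumerate}
\end{lemma}
\begin{proof}
{\bf (i)} Suppose that two points of this convex set give opposite signs. On the segment joining them we have $\eta\geq\eta_1>0$. The two signs persist when $z$ is replaced by any $z'$ close to it, so $\varphi(z',\cdot)$ vanishes somewhere on the segment. Hence the endpoints of $z'$ are joined by a path with $J\geq J(z')+\eta_1$. This contradicts the tightness of $z$.

{\bf (ii)} Otherwise the immersion $(\eta,\xi)\mapsto x$ gives a manifold of regular paths with fixed endpoints, of dimension $1+\dim Z=d(b-a)-n+1>2n$. This exceeds the dimension that $\operatorname{Ker}DG$ would have if $DG$ were onto, so each of these paths has a nonzero multiplier. On an open part of the manifold, some $2n+1$ coordinates of $x$ define a submersion. We choose a path for which they are distinct rational numbers. This saves $2n+1$ numbers in \eqref{count}, whose right-hand side is at most $2n$. Hence $\delta<0$, which is impossible.
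\end{proof}

We say that $p$ is \emph{positive} if, for every $w$ with $pw>0$, there are families $x$ arbitrarily close to $y$, with the same endpoints, such that
$$J(x)>J(y)\quad\text{and}\quad G(x)\in(0,+\infty)\,w.$$

\begin{lemma}\label{orient}
Let $y$ be a fold.
\begin{enumerate}
\item[(i)] Exactly one of $p$ and $-p$ is positive.
\item[(ii)] If a window of $y$ is a fold, the restriction of the positive multiplier of $y$ to it is positive.
\item[(iii)] The positive multiplier of norm $1$ depends continuously on the fold.
\end{enumerate}
\end{lemma}
\begin{proof}
{\bf (i)} By Lemma \ref{sign}(ii), $\varphi(y,w,\eta,\xi,0)$ takes nonzero values at points with $\eta>0$ arbitrarily close to $(\eta,\xi)=0$. By Lemma \ref{sign}(i), near this point their sign is constant, and it is the same for any two vectors $w$ with $pw>0$. The assertion follows from the uniqueness in \eqref{system}.

{\bf (ii)} We take $w$ supported in the window and extend the families $x$ by the states of $y$. This excludes that the restriction of the opposite multiplier be positive.

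{\bf (iii)} Let $p$ be positive. We fix $w$, $\eta_0>0$ and $\xi_0$ with $\varphi(y,w,\eta_0,\xi_0,0)>0$. This inequality persists for folds $z$ close to $y$. By Lemma \ref{sign}(i), $\varphi(z,w,\eta,\xi,0)\geq0$ whenever $\eta>0$. Hence the multiplier of $z$ which is close to $-p$ is not positive.
\end{proof}

\begin{proposition}\label{surgery}
Let $h(x,x')=\chi(x)H(x,x')$, where $\chi\geq0$ and $H$ are smooth. For $z\in A^{L+1}$ we set $\omega(z):=\sum_{t=0}^{L-1}\chi(z_t)$. Let $y$ be a tight regular path on $[0,L]$. If $y$ is a fold, assume that its positive multiplier satisfies
\begin{equation}\label{favour}
p_tH(y_t,y_{t+1})>0\quad\text{whenever } t<L \text{ and } y_t\in\supp\chi.
\end{equation}
Then there are a neighborhood $U$ of $y$, a compact set $Q\subset A$ and constants $c,C,\epsilon_0>0$ with the following property. For every tight path $z\in U$ with $\omega(z)>0$ and every $\epsilon\in(0,\epsilon_0)$, there is $z^\epsilon\in Q^{L+1}$ with the endpoints of $z$ such that
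$$G(z^\epsilon)=\epsilon h(z^\epsilon),\qquad J(z^\epsilon)-J(z)\geq-C\epsilon,$$
and, with the convention $1/0=+\infty$,
$$\liminf_{\epsilon\to0+}\frac{J(z^\epsilon)-J(z)}{\epsilon}\geq c\,\frac{\omega(z)}{\lambda(z)}-C.$$
\end{proposition}
\begin{proof}
If $y$ is not a fold, then $DG(y)$ is onto. The implicit function theorem gives $z^\epsilon$ with $\|z^\epsilon-z\|=O(\epsilon)$, uniformly for $z$ close to $y$. Since $\omega(z)/\lambda(z)$ is bounded near $y$, both estimates follow.

Let $y$ be a fold. We fix $w$, $\eta_0>0$ and $\xi_0$ with $pw=1$ and $\varphi(y,w,\eta_0,\xi_0,0)>0$. For $s\in[0,1]$ we set
$$\psi_z(s,\epsilon):=\varphi(z,w,s\eta_0,s\xi_0,\epsilon).$$
For paths $z$ close to $y$ and small $\epsilon$ we have $\psi_z(1,\epsilon)>0$ and $\psi_z(0,0)=0$. Differentiating \eqref{system} gives
$$\partial_\epsilon\psi_z(0,\epsilon)=-\sum_{t<L}\chi(x_t)\,\tilde p_tH(x_t,x_{t+1}).$$
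Here $x$ and the rows $\tilde p_t$ are continuous in $(z,\epsilon)$, and they equal $y$ and $p_t$ at $(y,0)$. By \eqref{favour}, near $(y,0)$ each term of the sum is nonnegative. Hence $\psi_z(0,\epsilon)\leq0$, and $\psi_z(s,\epsilon)=0$ for some $s=s(\epsilon)\in[0,1)$. Let $z^\epsilon$ be the corresponding solution $x$. It satisfies $G(z^\epsilon)=\epsilon h(z^\epsilon)$ and $J(z^\epsilon)-J(z)=s(\epsilon)\eta_0\geq0$.

Suppose that $s(\epsilon)\eta_0/\epsilon\to\gamma<+\infty$ along a sequence $\epsilon\to0$. Along it, $z^\epsilon-z=O(\epsilon)$. Let $(\lambda',p')$ be the multiplier of $z$ of norm $1$ which is close to $(0,p)$. Then
$$\lambda'\bigl(J(z^\epsilon)-J(z)\bigr)=p'G(z^\epsilon)+o(\epsilon),$$
and so $\lambda'\gamma=p'h(z)$. By \eqref{favour}, $p'h(z)\geq c\,\omega(z)$ for some $c>0$ and all $z$ close to $y$. Hence $\lambda(z)>0$ and $\gamma\geq c\,\omega(z)/\lambda(z)$.
\end{proof}

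\section{On the limits of an optimal sequence}
In this section $\hat{\underline x}$ is a global solution of $(\mathcal V)$, and we construct the maps $\chi$ and $H$ which Proposition \ref{surgery} requires.

For $t<0$ we set $\hat x_t:=*$, an isolated symbol. Let $\Omega$ be the closure of the set of the translates $(\hat x_{s+t})_{t\in\Z}$, $s\in\N$, in the product topology. It is compact and invariant under forward translations. Each $y\in\Omega$ is either a path on $\Z$, or a path on some $[-s,+\infty)$ starting from $\sigma$. The windows of $\hat{\underline x}$ are optimal between their endpoints, so all the windows of $y$ are tight. The function
$$V(y):=\sum_{t\geq0}\beta^tu(y_t,y_{t+1})$$
is continuous on $\Omega$.

\begin{lemma}\label{splice}
Let $y,y'\in\Omega$ with $y_0=y'_0$ and $V(y)\leq V(y')$. Let $z$ be equal to $y$ at the dates $t\leq0$ and to $y'$ at the dates $t\geq0$. Then all the windows of $z$ are tight.
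\end{lemma}
\begin{proof}
It suffices to treat a window $[a,b]$ with $a<0<b$. Let $y$ and $y'$ be the limits of the translates of $\hat{\underline x}$ by $s_i$ and by $s'_i$. Let $V_s$ be the value of $V$ at the translate by $s$. Consider any path $x$ on $[a,b]$ from $\hat x_{s_i+a}$ to $\hat x_{s'_i+b}$. We follow $\hat{\underline x}$ up to the date $s_i+a$, then $x$, and then the part of $\hat{\underline x}$ which starts at $\hat x_{s'_i+b}$. Since the data do not depend on time, this sequence is admissible. Optimality gives
$$J(x)\leq\beta^aV_{s_i+a}-\beta^bV_{s'_i+b}.$$
The right-hand side tends to $J(z|_{[a,b]})+V(y)-V(y')\leq J(z|_{[a,b]})$.
\end{proof}

We introduce the compact set
$$B:=\{y_0: y\in\Omega,\ y \text{ is not a regular path on }[-L,L]\}.$$

\begin{proposition}\label{good}
For every $y\in\Omega$ there is $t\geq0$ such that $y_t\notin B$.
\end{proposition}
\begin{proof}
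Suppose not. By Proposition \ref{long}, $y$ is regular on some interval $[a-L,b+L]\subset\N$, with $b-a$ as large as we wish. Let $\pi_t$ be the costates of a nonzero multiplier of this window. We call a state \emph{terminal} if it is $\sigma$ or an endpoint of a critical edge.
\vskip1mm
\noindent
{\bf Step 1.} We show that, for each $t\in[a,b]$, there is a regular path of length at most $L$ which goes forward or backward from $y_t$ to a terminal state, and which carries a multiplier with costate $\pi_t$ at $y_t$. Length zero is allowed. We call such a path a \emph{branch}.

After a translation we may assume that $t=0$. We choose $y'\in\Omega$ with $y'_0=y_0$ which is not a regular path on $[-L,L]$. Let $y^-,y^+,y'^-,y'^+$ be the restrictions to $[-L,0]$ and $[0,L]$, as far as they are defined. We say that a past half and a future half are linked if all the windows of their concatenation are tight. The halves $y'^-$ and $y'^+$ are linked. By Lemma \ref{splice}, one of them is linked to a half of $y$.

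Suppose that a regular half of length $L$, with costate $\pi_0$, is linked to another half. We prolong it along the other half as far as the latter is defined and regular. The resulting path is tight and regular. By Proposition \ref{corank}, its multiplier can be scaled to have the costate $\pi_0$. So either we have found a branch, or the other half is also regular of length $L$ with costate $\pi_0$. We apply this successively along the two links. The second alternative cannot occur for both halves of $y'$.
\vskip1mm
\noindent
{\bf Step 2.} The path $y|_{[a,b]}$ does not make $n+2$ turns around a cycle. Otherwise we start from the register of index $0$ given by Lemma \ref{cycle}, and we follow the branch issued from the end of the first turn. Each new edge costs at most $n$ for its other endpoint and saves $n$, so $\delta$ does not increase.

If the branch ends at $\sigma$, which is not on the cycle, then it first reaches $\sigma$ by a new edge whose endpoints are both known. Thus $\delta<0$. If it ends at an endpoint of a critical edge, we add this edge to the register. It is new, and it carries a chain of length one. It costs at most $n$ and saves $n+1$ by (a), and again $\delta<0$.
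\vskip1mm
\noindent
{\bf Step 3.} Consider the connected graph formed by $y|_{[a,b]}$ and by one branch for each $t\in[a,b]$. Let $\nu$ and $k$ count its states and edges, and let $s\geq1$ be the number of distinct ends of the branches. We follow the multiplier along $y|_{[a,b]}$ and along the branches, which gives \eqref{count}. An end equal to $\sigma$ saves $n$. Every other end belongs to a critical edge. Each such edge contains at most two ends, and adding it lowers $\delta$ by at least $1$, as in Step 2. Hence
$$0\leq n(\nu-k+1)-s/2.$$
It follows that $k\leq\nu$ and $s\leq4n$.

The graph of $y|_{[a,b]}$ is a connected subgraph, so it also has at most one circuit. By Lemma \ref{walk} and Step 2, $y|_{[a,b]}$ contains at least $(b-a)/(n+4)$ consecutive distinct states. They form a geodesic in some spanning tree of the whole graph. This tree omits at most one edge. We mark the endpoints of that edge and the ends of the branches, which makes at most $4n+2$ marked states. Moving along its branch, each state of the geodesic reaches a marked state in at most $L$ steps of the tree. A ball of radius $L$ in a tree contains at most $2L+1$ states of a geodesic. Therefore
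$$b-a\leq(n+4)(4n+2)(2L+1),$$
which is false for large $b-a$.
\end{proof}

We now fix two countable families which do not depend on $\Gamma$. For each closed ball contained in $A$ with rational center and radius, we choose a smooth nonnegative function supported in it and greater than $1$ on the concentric ball of half the radius. Let $\mathcal X$ be the set of the finite sums of these functions. Let $\mathcal H$ be a countable set of compactly supported smooth maps $A\times A\to\R^m$ which is dense among the continuous maps, for uniform convergence on compact sets.

\begin{proposition}\label{direction}
There exist $\chi\in\mathcal X$ and $H\in\mathcal H$ such that the following assertions hold.
\begin{enumerate}
\item[(i)] $\supp\chi\cap B=\emptyset$, and the set $\{t\in\N:\chi(\hat x_t)>1\}$ is infinite with bounded gaps.
\item[(ii)] Let $y\in\Omega$, and assume that $y_t\in\supp\chi$ for some $t\in[0,L-1]$. Then $y|_{[0,L]}$ is tight and regular. If it is a fold, it satisfies \eqref{favour}.
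\end{enumerate}
\end{proposition}
\begin{proof}
{\bf (i)} Consider the open sets $\{y\in\Omega:\chi(y_t)>1\}$, where $t\geq0$ and where $\chi\in\mathcal X$ has its support disjoint from $B$. By Proposition \ref{good} they cover $\Omega$. We extract a finite subcover and add up the corresponding functions.

{\bf (ii)} Let $\Omega_0$ be the set of the $y\in\Omega$ such that $y_0\in\supp\chi$ and $y|_{[-L,L]}$ is a fold. It is compact, because $y|_{[-L,L]}$ is tight and regular whenever $y_0\notin B$. For $y\in\Omega_0$, let $p(y)$ be the positive multiplier of this fold, and let $\theta(y):=p_0(y)/\|p_0(y)\|$. The map $\theta$ is continuous by Lemma \ref{orient}(iii).

We claim that $\theta(y)$ depends only on the edge $(y_0,y_1)$. Let $y,y'\in\Omega_0$ have the same such edge, with $V(y)\leq V(y')$, and let $z$ be as in Lemma \ref{splice}. The window $z|_{[-L,L]}$ is tight and regular. Its multiplier restricts to a nonzero multiplier of $y|_{[-L,0]}$, so it is a fold. By Lemma \ref{orient}(ii), its positive multiplier is a positive multiple of $p(y)$ on $[-L,0]$, and of $p(y')$ on $[0,L]$. So the costates of $p(y)$ and $p(y')$ at the date $0$ are positive multiples of one another. Since $q_0=-p_0D_1g(y_0,y_1)$ and this edge is regular, $\theta(y)=\theta(y')$.

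Hence $\theta$ induces a continuous field of unit rows on the compact set $\{(y_0,y_1):y\in\Omega_0\}$. By Tietze's theorem and the density of $\mathcal H$, there is $H\in\mathcal H$ such that $\theta(y)H(y_0,y_1)>0$ for all $y\in\Omega_0$.

Now let $y$ and $t$ be as in (ii). The window $[t-L,t+L]$ is tight and regular, and it contains $[0,L]$. If $y|_{[0,L]}$ is a fold, so is the larger window, and the translate of $y$ by $t$ belongs to $\Omega_0$. Lemma \ref{orient}(ii) then gives \eqref{favour}.
\end{proof}

The claim in this proof is an analogue, for abnormal multipliers, of Mather's graph theorem \cite{Ma}, from which we borrow the idea of exchanging two futures.

\section{The variational problem}
In this section we prove the multiplier rule for $(\mathcal V)$, and we show the limits of its validity. For a compact set $Q\subset A$, let $v_Q(\Gamma)\in[-\infty,+\infty)$ be the supremum of the criterion over the admissible sequences with values in $Q$. Since $Q^\N$ is compact, $v_Q$ is upper semicontinuous on $\mathcal D$.

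The next lemma rests on a classical part of the Denjoy--Young--Saks theorem, whose short proof we include. For inequality constraints, Clarke \cite{Cl} used the monotonicity of the value to obtain normality for almost every right-hand side. Here the value need not be monotone, and Sections 4 and 5 provide the substitute.

\begin{lemma}\label{dys}
Let $Q\subset A$ be compact, and let $h:A\times A\to\R^m$ be smooth with compact support. Then the set $\mathcal N(Q,h)$ of the pairs $(u,g)$ such that $v_Q(u,g)$ is finite and
$$\lim_{\epsilon\to0+}\frac{v_Q(u,g-\epsilon h)-v_Q(u,g)}{\epsilon}=+\infty$$
is negligible.
\end{lemma}
\begin{proof}
For integers $i,j\geq1$, the set
$$C_{ij}:=\{(u,g,s)\in\mathcal D\times\R:\forall\epsilon\in(0,1/j),\ v_Q(u,g-\epsilon h)\geq s+i\epsilon\}$$
is closed. The set $\mathcal N(Q,h)$ is the preimage of $\bigcap_i\bigcup_jC_{ij}$ by the Borel map $\Gamma\mapsto(\Gamma,v_Q(\Gamma))$, so it is Borel.

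We fix $(u,g)$ and set $F(s):=v_Q(u,g-sh)$. Consider the set of the $s$ at which $F$ is finite and has the right derivative $+\infty$. It is a countable union of sets $S$ on which $F$ is increasing: take the points at which $F(s')>F(s)$ for $s<s'<s+1/j$, within an interval shorter than $1/j$. On $(\inf S,\sup S)$, the restriction $F|_S$ extends to a monotone function, which has a finite derivative almost everywhere. It has no finite derivative at a point of $S$ which is a limit from the right of points of $S$. The other points of $S$ form a countable set. Hence $S$ is null.
\end{proof}

\begin{theorem}\label{main}
Let $1\leq m<n$ and $2\leq r\leq\infty$. Let $A\subset\R^n$ be open, $\sigma\in A$ and $\beta\in(0,1)$. For every pair $(u,g)\in C^r(A\times A,\R\times\R^m)$ outside a negligible set, and for every global solution $\hat{\underline x}$ of $(\mathcal V)$, the following assertions hold.
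\begin{enumerate}
\item[(i)] There is exactly one sequence $(p_t)_{t\in\N}$ of linear forms on $\R^m$ which satisfies \eqref{EL} for all $t\geq1$.
\item[(ii)] $\sum_{t\in\N}\|p_t\|<+\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $(Q_i)$ be an increasing sequence of compact subsets of $A$ whose interiors cover $A$. We discard the data which are not generic. We also discard the countably many sets $\mathcal N(Q_i,\chi H)$, where $\chi\in\mathcal X$ and $H\in\mathcal H$. By Lemmas \ref{generic} and \ref{dys} we have discarded a negligible set. Let $(u,g)$ be one of the remaining pairs, and let $\hat{\underline x}$ be a solution. We take $\chi$ and $H$ from Proposition \ref{direction}, and we set $h(x,x'):=\chi(x)H(x,x')$.
\vskip1mm
\noindent
{\bf Step 1: an estimate.} Let $z^j:=(\hat x_{jL+t})_{0\leq t\leq L}$ for $j\in\N$, and let $I:=\{j:\omega(z^j)>0\}$. By Proposition \ref{direction}(ii), every point of the compact closure of $\{z^j:j\in I\}$ satisfies the assumptions of Proposition \ref{surgery}. Using a finite cover, we can apply that proposition to all the $z^j$, $j\in I$, with the same $Q,c,C,\epsilon_0$.

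For $0<\epsilon<\epsilon_0$ we replace each $z^j$, $j\in I$, by $(z^j)^\epsilon$, which has the same endpoints. We keep the other $z^j$, on whose edges $h$ vanishes. The resulting sequence is admissible for the constraint $g-\epsilon h=0$. For $i$ large enough, independently of $\epsilon$, it takes its values in $Q_i$, and $v_{Q_i}(u,g)$ is the value of the criterion at $\hat{\underline x}$. Hence
$$\frac{v_{Q_i}(u,g-\epsilon h)-v_{Q_i}(u,g)}{\epsilon}\geq\sum_{j\in I}\beta^{jL}\,\frac{J((z^j)^\epsilon)-J(z^j)}{\epsilon}.$$
The quotients on the right are at least $-C$, so Fatou's lemma applies. The left-hand side does not tend to $+\infty$, because $(u,g)\notin\mathcal N(Q_i,h)$. We obtain
\begin{equation}\label{sum}
\sum_{j\in I}\beta^{jL}\frac{\omega(z^j)}{\lambda(z^j)}<+\infty.
\end{equation}
In particular $\lambda(z^j)>0$ for all $j\in I$. By Proposition \ref{direction}(i), the set $I_1:=\{j:\omega(z^j)>1\}$ is infinite with bounded gaps.
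\vskip1mm
\noindent
{\bf Step 2: proof of (i).} Let $j\in I_1$. The window $[0,(j+1)L]$ of $\hat{\underline x}$ is tight, so it has a nonzero multiplier. Since $\hat x_0=\sigma$, Lemma \ref{chain}(ii) shows that restricting its multipliers to $[jL,(j+1)L]$ is injective. They therefore form a line. As $\lambda(z^j)>0$, exactly one of them has $\lambda=1$. By uniqueness, these multipliers extend one another as $j$ increases in $I_1$. This proves (i).
\vskip1mm
\noindent
{\bf Step 3: proof of (ii).} For $j\in I_1$, the family $(\beta^{jL},p_{jL},\dots,p_{jL+L-1})$ is a multiplier of $z^j$. Its norm is thus $\beta^{jL}/\lambda(z^j)$. From \eqref{sum} and \eqref{costate} we get
$$\sum_{j\in I_1}\|\pi_{jL}\|<+\infty.$$
By Lemma \ref{chain}(ii), a multiplier of a finite path is zero when its two extreme costates are zero. The windows of a given length of the elements of $\Omega$ form a compact set of paths. By compactness of this set and of the unit sphere, for each $M$ there is a constant $C_M$ such that
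$$\sum_{t=a}^{b-1}\|p_t\|\leq C_M\bigl(\|\pi_a\|+\|\pi_b\|\bigr)\qquad\text{whenever } 0<b-a\leq M.$$
We sum this inequality over the windows $[jL,j'L]$, where $j<j'$ are consecutive elements of $I_1$. This proves (ii).
\end{proof}

By (ii), the equations \eqref{EL} can be summed against any bounded variation which vanishes at the date $0$. So the multiplier rule of \cite[Theorem 4.1]{Bl} holds in $\ell^\infty$, with a multiplier in $\ell^1$. Theorem \ref{main} does not contain the results of \cite{Bl}, which concern individual data, possibly time-dependent and infinite-dimensional. We do not know whether its conclusion holds on a residual set of data.

The first example shows that an exceptional set is needed for (ii), even when (i) holds.

\begin{example}
Let $A=\R^2$, $x=(a,w)$ and $\sigma=(1,0)$. We take
$$u(x,x')=w',\qquad g(x,x')=a'-a+f(a)+w'^2,$$
where $f$ is smooth, zero on $[0,+\infty)$ and positive on $(-\infty,0)$. If some $a_t$ is negative, then $a_t\to-\infty$. So the admissible sequences are those with $\sum_{t\geq1}w_t^2\leq1$. By the Cauchy--Schwarz inequality the solution is $w_{t+1}=c\beta^t$, where $c=\sqrt{1-\beta^2}$. The only solution of \eqref{EL} is the constant sequence $p_t=1/(2c)$.
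\end{example}

The second example shows that global optimality cannot be replaced by local optimality in $\ell^\infty$. Its covering argument is that of the blenders of \cite{BD}.

\begin{example}\label{exlocal}
Let $A=\R^2$, $x=(a,w)$ and $\sigma=(0,0)$. Let $I_+:=[1,3]$ and $I_-:=[-3,-1]$, and let $f$ be smooth with $f(w)=\pm1+(w\mp2)^2$ on $I_\pm$. Let $(u,g)$ be any pair which is close enough, in the $C^1$ norm on $([-9,9]\times[-4,4])^2$, to the pair
$$u_0(x,x')=w',\qquad g_0(x,x')=a-\tfrac23a'-f(w').$$
\emph{Then $(\mathcal V)$ has a local solution in $\ell^\infty$ for which \eqref{EL} cannot be satisfied at $t=1$.}

For $|a|\leq9$, $|a'|\leq8$, $|w|\leq3$ and $w'\in I_\pm$, the constraint reads $a=F(a',w,w')$. As a function of $a'$, $F$ is a strictly increasing uniform contraction with values in $[-\frac{15}2,\frac{15}2]$. Let $\tau=(\tau_t)_{t\geq1}$ be a sequence of signs. Given $w_0\in[-3,3]$, each choice of $w_t\in I_{\tau_t}$, $t\geq1$, determines exactly one sequence $(a_t)_{t\geq0}$ in $[-8,8]$ which satisfies the constraint. Let $\alpha_\tau(w_0)$ be the minimum of $a_0$ over these choices. It is continuous in $\tau$, and uniformly close to $\sum_{t\geq1}(2/3)^{t-1}\tau_t$. In particular
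$$\alpha_{-^\infty}<0<\alpha_{+^\infty},\qquad\alpha_{+-^\infty}\leq\alpha_{-+^\infty},$$
since these four functions are close to $-3$, $3$, $-1$ and $1$.

As $F$ is increasing in $a'$, we get $\alpha_{\zeta+-^\infty}\leq\alpha_{\zeta-+^\infty}$ for every finite word $\zeta$. Hence the inequalities $\alpha_{\zeta-^\infty}(0)\leq0\leq\alpha_{\zeta+^\infty}(0)$ pass from $\zeta$ to one of the words $\zeta-$ and $\zeta+$. By induction and continuity there is $\tau$ with $\alpha_\tau(0)=0$.

For this $\tau$, the admissible sequences with $w_t\in I_{\tau_t}$ and $|a_t|\leq8$ are exactly the minimizers of $a_0$ for $w_0=0$. Every tail of a minimizer is again a minimizer. So $a_{t-1}-\frac23a_t$ is uniformly close to $\tau_t$, and $w_t$ is uniformly close to the center of $I_{\tau_t}$. The minimizers form a compact set in the product topology. One which maximizes the criterion among them is therefore a local solution of $(\mathcal V)$ in $\ell^\infty$.

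On its window $[0,2]$, the $2\times2$ matrix $DG$ is singular. Otherwise we could lower $a_0$ while keeping $w_0$ and $x_2$ fixed. But $D(J,G)$ has rank $2$, as it has for $(u_0,g_0)$. So $DJ$ is not a combination of the rows of $DG$, and \eqref{EL} fails at $t=1$.
\end{example}

\end{document}
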